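# One Third of a Dimension: Minimax Regret under Marginal Observation in Stackelberg Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The known minimax rates for linear Stackelberg mean-field games with hidden follower actions have the form $T^{(r+1)/(r+2)}$, where the effective dimension $r$ is an integer. We show that this pattern fails when the leader observes the action marginal. With three follower states and two follower actions, the minimax regret is $T^{7/10+o(1)}$, which corresponds to $r=4/3$. This holds for all $A\ge3$ leader actions and all follower feature dimensions $d_F\ge3$, provided that the leader features are two-dimensional or the leader knows its own rewards and transitions. The lower bound needs neither proviso. Earlier results placed the exponent between $2/3$ and either $3/4$ or $4/5$. The value $7/10$ comes from the point–line minimal distance problem, which arose in work on Heilbronn's triangle problem. The hard games are built from number fields, and the learner relies on a one-sided incidence lemma.

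## 1 Introduction

A utility that announces a tariff may learn what share of its customers cut consumption, but not which kinds of customers did so. Anonymous (2027) calls this feedback *marginal observation* (MO). That paper compares it with *state observation* (SO), where follower actions are not seen at all, and determines the SO rate. Its MO lower bounds use *blind* populations, whose responses cancel so that the action marginal never moves. In every rate it determines, the effective dimension is the dimension of a linear space.

A population can also be partly blind. With two actions, the smallest example has three states: two respond in opposite directions and cancel, while the third is fully visible in the marginal. The cancelling pair contributes one dimension, and nothing about the third state remains unknown. We ask: *does a fully visible state make the hidden response harder to learn, and by how many dimensions?*

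It adds one third of a dimension. For three follower states, two follower actions and $A,d_F\ge3$, we prove

$$\mathfrak R^*_{\rm MO}(T)=T^{7/10+o(1)}$$

when the leader feature dimension is $d_L=2$. The same rate holds for every $d_L\ge2$ when only the followers are unknown. The table lists the exponents of $T$.

| | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\min\{A,d_F\}=3$ | $2/3$ | $3/4$ | $7/10$ |
| $\min\{A,d_F\}\ge4$ | $2/3$ | $4/5$ (the SO rate) | $7/10$ |

Hence no integer-valued capacity or fiber dimension can give the MO rate through the formula $(r+1)/(r+2)$.

## 2 Related Work

The closest work is Anonymous (2027), whose Lemma 18 and equations (38)–(39) give the earlier bounds above. The minimal distance problem asks how many point–line pairs $q_i\in\ell_i$ fit in the unit square with $\operatorname{dist}(q_i,\ell_j)\ge\delta$ for $i\ne j$. Cohen, Pohoata and Zakharov (2025) proved the upper bound $\delta^{-3/2-o(1)}$. Pohoata (2026), building on Hunter et al. (2026), proved it sharp. We use the incidence theorems and rescaling method of the former and the construction of the latter.

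Fractional dimensions occur in continuum-armed bandits when they are assumed of the arms or of the near-optimal set (Bubeck et al., 2011). Here the commitments form a simplex and no such assumption is made. Rajaraman and Han (2026) conceal an optimum behind a hidden linear relation to study dimension dependence in convex bandits. Covering models by near-optimal decisions follows the idea of the fractional covering number (Chen et al., 2024). We also use successive elimination (Even-Dar et al., 2006), UCB (Auer et al., 2002), and UCB over base learners (Cutkosky et al., 2020).

## 3 Problem Formulation

### 3.1 Games and feedback

We use the class of Anonymous (2027). There are $S$ leader states, $A$ leader actions, $X$ follower states and $B$ follower actions. Each episode has $H$ steps and a fixed initial state. At step $h$ the leader sees $z=(s,\mu)$, where $\mu$ is the distribution of follower states. A policy announced before the episode maps $(h,z)$ to a mixed action $p$, called the *commitment*. The followers produce the joint distribution

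$$\mathcal P(p)(\chi,b)=\mu(\chi)\operatorname{softmax}_b\Big(\eta\sum_a p_a\langle\varphi(s,a,\chi,\cdot),\theta_h\rangle\Big).$$

The leader draws $a\sim p$, receives $u_h=\langle\phi(s,a,\mathcal P),\xi_h\rangle$, and moves according to the kernel $\mathbb P_h=\langle\phi(s,a,\mathcal P),\omega_h\rangle$. The next population is deterministic given $(s,a,\mathcal P)$. The leader observes $a$, $u_h$, the next state, and the exact action marginal of $\mathcal P$.

The known features $\phi\in\mathbb R^{d_L}$ and $\varphi\in\mathbb R^{d_F}$ have norm at most one, and $\phi$ is $L_\phi$-Lipschitz in $\mathcal P$. We have $\|\xi_h\|\le1$ and $\|\theta_h\|\le B_\Theta$, and the rewards $u_h$ and $\langle\varphi,\theta_h\rangle$ lie in $[0,1]$. Bellman closure says that for each Borel $U$ with values in $[0,H]$, we have $u_h+\mathbb P_hU=\langle\phi,w\rangle$ for some $\|w\|\le R_UH$. The numbers $\eta,B_\Theta,L_\phi>0$ and $R_U>1$ are fixed.

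### 3.2 Minimax regret

Let $\mathfrak R^*_{\rm MO}(T)$ be the minimax expected regret over $T$ episodes, with the worst case taken over features and games. Let $\mathfrak R^\circ_{\rm MO}(T)\le\mathfrak R^*_{\rm MO}(T)$ be the same quantity when the learner is also given every $(\xi_h,\omega_h)$. Throughout,

$$X=3,\quad B=2,\quad A,d_F\ge3,\quad S,H,d_L,T\ge2,\quad 0<\kappa<1/4 .$$

Constants $c,C>0$ depend only on $\kappa$ and the fixed parameters.

We use four facts from Anonymous (2027).

- **(F1)** At most $Sd_L$ states $z$ are reachable at each step (Lemma 10).
- **(F2)** At each $(h,z)$, the marginals on a fixed finite grid of commitments determine the marginal at every commitment (Lemma 9).
- **(F3)** Suppose the logit contrasts, as affine functions of $p$, span $k$ dimensions modulo constants. Then every continuous objective $\sum_ap_a\psi_a(\mathcal P(p))$ has a maximizer supported on at most $k+1$ actions (proof of Lemma 1).
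- **(F4)** Fix a population $\mu$. Let $b(\mathcal P)\in[0,1]$ be $C$-Lipschitz and vanish at the uniform response. There are admissible $\phi,\xi,\omega$ that keep the population at $\mu$ and have the following properties when $\theta_h=0$ for $h\ge2$. A policy's value is a constant plus $c\,b(\mathcal P_1)$, where $\mathcal P_1$ is the first-step distribution. Apart from marginals, the only model-dependent observation in an episode is a Bernoulli variable of mean $1/2+c'b(\mathcal P_1)\in[1/2,3/4]$ (Appendix C.2).

## 4 Two-Stage Learning under Marginal Observation

### 4.1 What the marginal leaves hidden

Fix $(h,z)$. Let $l_\chi(p)$ be the log-odds of the first follower action in state $\chi$, with $l_\chi=0$ for unoccupied states. These functions are affine and bounded by $\eta$ on the simplex.

**Lemma 1 (Residual uncertainty).** *The marginal map determines a set $\Lambda$ of at most six affine functions and a list of at most $C$ logit triples, such that one of the following holds.*

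1. *The logits span at most one dimension modulo constants.*
2. *The triple $(l_1,l_2,l_3)$ is on the list.*
3. *After permuting states, $(l_1,l_2,l_3)=(t,-t,v)$ with $v\in\Lambda$.*

Appendix A.4 reduces the game to the following *local problem*, in which the marginal map is known. Playing $p$ reveals $a\sim p$ and a variable $Y\in[0,1]$ with

$$\mathbb E[Y\mid a]=o+\lambda_\star\psi_a(\mathcal P(p)).$$

The functions $\psi_a$ are known, bounded by $C$ and $C$-Lipschitz. The offset $o$ and the scale $\lambda_\star\in[-1,1]$ are unknown. Let $m^*$ be the largest mean of $Y$, and put $\epsilon=T^{-3/10}$.

### 4.2 Screening and covering

**Coordinates.** Only case 3 is difficult. By (F3), an optimal commitment $p^*$ lies in a triangular face $\mathsf T$. Choose orthonormal coordinates $(x,y)$ on this face so that $v$ depends only on $x$ and $\gamma:=\partial_yt\ge0$. Let $d\in\mathbb R^3$ be the unit vector in the $y$ direction, so that $\sum_ad_a=0$. Define

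$$\varrho(p)=\max\{s:p\pm sd\in\mathsf T\}=\min_{a:\,d_a\ne0}p_a/|d_a| .$$

**Guesses.** A base learner guesses the permutation, $v$, the face, the orientation of $d$, and an edge containing one of the points $p^*\pm\varrho(p^*)d$. It also guesses $\lambda_0\in\pm2^{\mathbb Z}$, $\gamma_0\in1.1^{\mathbb Z}$ and $\varrho_0\in2^{\mathbb Z}$ with

$$\lambda:=\lambda_\star/\lambda_0\in[1,2],\qquad \gamma\in[\gamma_0,1.1\gamma_0],\qquad \varrho(p^*)\in[\varrho_0,2\varrho_0].$$

Put $\delta=\gamma_0\varrho_0\le C$. Let $\mathsf T_0$ be the set of $p$ with $\varrho(p)\in[\varrho_0,2\varrho_0]$ for which one of $p\pm\varrho(p)d$ lies on the guessed edge.

**Values and slopes.** Let $g_a(x,\tau)$ be $\lambda_0\psi_a$ evaluated at the joint distribution with logits $(\tau,-\tau,v(x))$. For an affine function $t$, set

$$f_t(p)=\sum_ap_a\,g_a(x(p),t(p)),\qquad k_t(p)=\sum_ad_a\,g_a(x(p),t(p)).$$

Then $Y$ has mean $o+\lambda f_t(p)$. For $p\in\mathsf T_0$, the variable $Y\varrho_0d_a/p_a$ lies in $[-1,1]$ and has mean $\lambda\varrho_0k_t(p)$. Thus the leader's own randomization measures $k_t$.

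**Grids.** In the coordinates $(x,\gamma_0y)$, the set $\mathsf T_0$ lies within $2\delta$ of a segment of bounded length. For $\Delta\le4\delta$ it therefore has a $\Delta$-net $\mathcal G_\Delta\subset\mathsf T_0$, in these coordinates, of size at most $C\delta/\Delta^2$. Write $\bar p$ for a fixed nearest net point to $p$.

**Algorithm 1: base learner for one guess.**

1. If $\delta\le\epsilon^{2/3}$, run UCB on $\mathcal G_\epsilon$. Otherwise put $\Delta=\delta^{1/2}\epsilon^{2/3}\in[\epsilon,\delta]$ and continue.
2. *Screen.* Let $r_n=C\sqrt{\log T/n}$. In sweep $n$, play every surviving point of $\mathcal G_\Delta$ once. Discard points whose empirical mean trails the best by more than $2r_n+C_1\Delta$. Stop after the first sweep with $r_n\le\Delta/2$.
3. Let $Z$ be the set of survivors. For $p\in Z$, let $\hat k(p)$ be the average of $Y\varrho_0d_a/p_a$, rounded to the nearest multiple of $\Delta$.
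4. *Cover.* Run UCB on the set given by Lemma 2.

A *candidate* is a triple $j=(t_j,p_j,\lambda_j)$ with the following properties, where $f_j=f_{t_j}$ and $k_j=k_{t_j}$.

- The function $t_j$ is affine, $|t_j|\le\eta$ on $\mathsf T$, and $\gamma_j:=\partial_yt_j\in[\gamma_0,1.1\gamma_0]$. Also $\lambda_j\in[1,2]$.
- The point $p_j\in\mathsf T_0$ maximizes $f_j$ on $\mathsf T$, with value $V_j$, and $\bar p_j\in Z$.
- Every $p\in Z$ satisfies $f_j(p)\ge V_j-C_2\Delta$ and $|\lambda_j\varrho_0k_j(p)-\hat k(p)|\le\Delta$.

The constants $C_1,C_2$ are fixed in Appendix A.3.

**Lemma 2 (Covering the candidates).** *Some set of at most $C\epsilon^{-4/3-2\kappa}$ commitments contains a $C\epsilon$-maximizer of $f_j$ for every candidate $j$.*

### 4.3 Theoretical guarantees

**Proposition 3 (Local problem).** *Put $\Gamma=CT^{7/10+\kappa/2}$. There is an algorithm for the local problem such that, with probability at least $1-CT^{-2}$,*

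$$|Y_1+\dots+Y_n-nm^*|\le\Gamma\qquad\text{for all }n\le T.$$

**Theorem 4 (Upper bound).** *We have $\mathfrak R^\circ_{\rm MO}(T)\le CT^{7/10+\kappa}$. If $d_L=2$, then also $\mathfrak R^*_{\rm MO}(T)\le CT^{7/10+\kappa}$.*

The proofs are in Appendices A and B. We make no claim of computational efficiency.

**Why the dimension $4/3$?** The following informal count explains the exponent. As $p$ varies, the pair $(v,t)$ sweeps a strip of width $\delta$ and unknown position. The leader's features can mark rewarding points in this plane. Trying to hit one marked point to accuracy $\epsilon$ takes $\delta/\epsilon$ commitments. The minimal distance theorem limits the number of points worth trying to about $\delta^{-3/2}$, and points with the same visible coordinate are tried together. The number of arms is therefore about

$$\min\{\delta^{-3/2},\epsilon^{-1}\}\cdot\delta/\epsilon .$$

This is largest at $\delta=\epsilon^{2/3}$, where it equals $\epsilon^{-4/3}$.

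**What the count omits.** The payoff also depends directly on the leader's action. A marked point may therefore help only the strips that meet it on one side, and its value cannot be compared with observations because $o$ and $\lambda$ are unknown. A one-sided incidence lemma handles the first difficulty, and screening handles the second.

## 5 A Matching Lower Bound and the Minimax Rate

**Theorem 5 (Lower bound).** *For every $d_L\ge2$, we have $\mathfrak R^*_{\rm MO}(T)\ge\mathfrak R^\circ_{\rm MO}(T)\ge cT^{7/10-\kappa}$.*

The proof, in Appendix C, shears Pohoata's configuration so that its points have distinct visible coordinates. It then thickens each line to a strip. All the resulting games have the same nonconstant marginal map.

**Corollary 6 (Minimax regret).** *For $X=3$, $B=2$ and $A,d_F\ge3$,*

$$\boxed{\ \mathfrak R^*_{\rm MO}(T)=T^{7/10+o(1)}\ \text{ if }d_L=2,\qquad \mathfrak R^\circ_{\rm MO}(T)=T^{7/10+o(1)}\ \text{ for all }d_L\ge2.\ }$$

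## 6 Conclusion

A visible follower state next to a cancelling pair raises the effective dimension from $1$ to $4/3$. The cost of aggregation thus depends on incidence geometry as well as on linear dimensions. One case remains open. When $d_L\ge3$ and the leader's own model is also unknown, we improve the lower bound to the exponent $7/10$ but do not match it.

## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

The marginal determines $\sum_\chi\mu(\chi)\tanh(l_\chi/2)$. The functions $1$ and $\tanh(l/2)$, for nonconstant affine $l$ that are distinct up to sign, are linearly independent (Sussmann, 1992). To see this, continue a linear relation to complex arguments and take a term $l$ with the largest gradient. Its polar hyperplane $\{l=i\pi\}$ is polar for another term $l'$ only if $l'$ is an odd multiple of $l$, which is impossible.

Hence the marginal determines the constant term and the set $\Lambda$ of nonconstant $l$ with $\mu\{l_\chi=l\}\ne\mu\{l_\chi=-l\}$.

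Suppose case 1 fails. Then two nonconstant logits are distinct up to sign. If a nonconstant logit $t$ is outside $\Lambda$, another logit equals $-t$. The third is then nonconstant and uncancelled, which is case 3. Otherwise all nonconstant logits lie in $\Lambda$. At most one logit is constant, and its value is determined by its position and the constant term. This gives case 2. ∎

The same independence shows that three states support only one cancelling class. The linear blindness capacity of Anonymous (2027) is therefore $C_{\rm lin}(3,2)=1$, the value used for the table in Section 1.

### A.2 Proof of Lemma 2

**Basic estimates.** The $g_a$ are bounded and Lipschitz. So for $p=(x,y)$ and $p'=(x',y')$ in $\mathsf T$, and affine $t,t'$,

$$|f_{t'}(p')-f_t(p)-(y'-y)k_t(p)|+|k_{t'}(p')-k_t(p)|\le C\big(|x'-x|+|t'(p')-t(p)|\big).\tag{1}$$

Taking $t'=t$ and $p'=p\pm sd$ gives

$$|k_t(p)|\le C|\partial_yt|\quad\text{if $p$ maximizes $f_t$ and $\varrho(p)>0$.}\tag{2}$$

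If $|t|\le\eta$ on $\mathsf T$, $|\partial_yt|\le1.1\gamma_0$ and $p\in\mathsf T_0$, then $|t(\bar p)-t(p)|\le C\Delta$. In that case (1) gives

$$|k_t(\bar p)-k_t(p)|\le C\Delta,\qquad |f_t(\bar p)-f_t(p)|\le C\Delta\big(1+|k_t(p)|/\gamma_0\big).\tag{3}$$

By (1), it suffices to cover $O(\epsilon^{-3})$ candidates whose functions $t_j$ form an $\epsilon$-net. By greedy covering, it then suffices to prove the following claim:

*In every finite family of candidates, some commitment is $C\epsilon$-optimal for a fraction at least $c\epsilon^{4/3+\kappa}/\log^2T$ of the family.*

**Comparing two candidates.** Write $\hat k_i=\hat k(\bar p_i)$ and $D_{ij}=t_i(p_i)-t_j(p_i)$. By (3), for all $i,j$,

$$\lambda_j\varrho_0k_j(p_i)=\hat k_i+O(\Delta).\tag{4}$$

The case $j=i$, with (2) and $\Delta\le\delta$, gives $|\hat k_i|\le C\delta$. Hence $|k_j(p_i)|\le C\gamma_0$ for every $j$. Then (3) gives $f_j(p_i)\ge V_j-C\Delta$.

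Suppose $|D_{ij}|\le\delta$. The points $p'=p_i+(D_{ij}/\gamma_j)d$ and $p''=p_i-(D_{ij}/\gamma_i)d$ lie in $\mathsf T$. They satisfy $t_j(p')=t_i(p_i)$ and $t_i(p'')=t_j(p_i)$, so the right side of (1) vanishes in both comparisons. Since $f_j(p')\le V_j$ and $f_i(p'')\le V_i$,

$$\frac{D_{ij}\,k_i(p_i)}{\gamma_j}\le V_j-V_i\le\frac{D_{ij}\,k_j(p_i)}{\gamma_i}+C\Delta .$$

By (4), each fraction equals $D_{ij}\hat k_i/(w\delta)+O(\Delta)$ for some $w\in[1,2.2]$. Therefore

$$\frac{|D_{ij}\hat k_i|}{2.2\,\delta}-C\Delta\le|V_j-V_i|\le|\hat k_i|+C\Delta\qquad\text{whenever }|D_{ij}|\le\delta.\tag{5}$$

**Selecting a subfamily.** Keep a fraction $c/\log T$ of the family on which, for common $K\in[\Delta,C\delta]$ and $\varsigma\in\{\pm1\}$,

$$K\le\Delta+|\hat k_i|\le2K,\qquad \varsigma k_i(p_i)\ge0 .$$

The upper bound in (5) is now at most $C_3K$. Next keep a fraction $c\epsilon/K$ whose values $V_i$ lie in one arc of length $\epsilon$ modulo $(C_3+2)K$. Call the result $I$. Since $\epsilon\le K$, the two sides of (5) show in turn that, for $i,j\in I$,

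$$|D_{ij}|\le\delta\quad\Longrightarrow\quad|V_j-V_i|\le\epsilon\ \text{ and }\ |D_{ij}|\le\rho:=C\delta\Delta/K.\tag{6}$$

We take the last constant large enough that $\rho\ge\epsilon$.

**Finding many candidates on the useful side.** Parametrize the guessed edge by $[0,1]$, and let $\ell_j$ be the restriction of $t_j$ to it. Let $q_i$ be the projection of $p_i$ onto the edge along $d$, and put $E_{ij}=\ell_i(q_i)-\ell_j(q_i)$. Then

$$|D_{ij}-E_{ij}|\le|\gamma_i-\gamma_j|\cdot2\varrho_0\le0.2\,\delta .$$

Apply Lemma 7 below at scale $0.8\,\delta$, obtaining a set $J\subset I$. In its case (a), all pairs in $J$ have $|D_{ij}|\le\delta$. Thus $|D_{ij}|\le\rho$ by (6), and we apply Lemma 8 to $J$. In its case (b), we have $0\le\varsigma D_{ij}\le\min\{\delta,\rho\}$ for $j\in J$, and we put $e=\rho$. Either way we obtain $i\in I$, a number $e\ge\epsilon$ and a set $J'\subset I$ with

$$|J'|\ge\frac{c\,\delta^{3/2+\kappa}e}{\rho\log T}\,|I|,\qquad |D_{ij}|\le\delta\ \text{ and }\ -\epsilon\le\varsigma D_{ij}\le2e\quad(j\in J').$$

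**Serving them with one commitment.** The numbers $s_j=\max\{\varsigma D_{ij},0\}/\gamma_j$ lie in $[0,\min\{\varrho_0,2e/\gamma_0\}]$. A fraction $c\epsilon/e$ of them lie within $\epsilon/\gamma_0$ of one of them, say $s$. Put $p=p_i+\varsigma sd\in\mathsf T$. For these $j$ we have $|t_j(p)-t_i(p_i)|\le3\epsilon$. By (1), the choice of $\varsigma$, and (6),

$$f_j(p)\ge V_i+s\,\varsigma k_i(p_i)-C\epsilon\ge V_j-C\epsilon .$$

The fraction of the original family served by $p$ is at least

$$\frac{c}{\log^2T}\cdot\frac{\epsilon}{K}\cdot\frac{\delta^{3/2+\kappa}\epsilon}{\rho}\ \ge\ \frac{c\,\epsilon^2\delta^{1/2+\kappa}}{\Delta\log^2T}\ \ge\ \frac{c\,\epsilon^{4/3+\kappa}}{\log^2T}.$$

This proves the claim. ∎

### A.3 Proof of Proposition 3

Pseudo-regret here means the sum of the gaps to $m^*$. We use the standard guarantee for UCB: on $N$ arms, one of which is $C\epsilon$-optimal, its pseudo-regret is at most $C(T\epsilon+\sqrt{NT\log T})$ with probability at least $1-T^{-2}$.

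**Easy cases.** One base learner runs UCB on an $\epsilon$-grid of the edges of the simplex, together with maximizers of $\pm\sum_ap_a\psi_a(\mathcal P(p))$ for each listed triple. These $O(1/\epsilon)$ arms include a $C\epsilon$-optimal one in each of the following situations:

- cases 1 and 2 of Lemma 1, using (F3) for case 1;
- $|\lambda_\star|\le\epsilon$;
- case 3 with $\gamma\varrho(p^*)\le\epsilon$, since by (1) and (2) moving $p^*$ along $d$ to the boundary costs at most $C\epsilon$.

In all other situations $|\lambda_0|,\gamma_0,\varrho_0\in[c\epsilon,C]$ and $\delta\ge\epsilon/4$. We include Algorithm 1 for each of these $O(\log^3T)$ guesses. A base learner with no candidates plays arbitrarily.

**The correct guess.** By (2) and (3), the point $\bar p^*\in\mathcal G_\Delta$ has gap at most $C_1\Delta$, which defines $C_1$. If $\delta\le\epsilon^{2/3}$, we use this with $\Delta=\epsilon$, and $|\mathcal G_\epsilon|\le C\epsilon^{-4/3}$.

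Otherwise, Hoeffding's inequality shows that all screening averages are within $r_n$ of their means with probability at least $1-T^{-2}$. On this event $\bar p^*$ survives, and every point surviving sweep $n$ has gap at most $4r_n+2C_1\Delta$. Hence the true $(t,p^*,\lambda)$ is a candidate with $C_2=2+2C_1$. There are $O(\Delta^{-2}\log T)$ sweeps, so screening costs at most

$$C|\mathcal G_\Delta|\Delta^{-1}\log T\le C\delta^{-1/2}\epsilon^{-2}\log T\le C\epsilon^{-7/3}\log T=CT^{7/10}\log T .$$

Lemma 2 bounds the number of arms in the second stage.

Put $\Gamma_0=CT^{7/10+\kappa/3}$. Combining the cases with Azuma's inequality, some base learner has the following property with probability at least $1-CT^{-2}$: for every $n\le T$, it earns at least $nm^*-\Gamma_0$ in its first $n$ rounds.

**Combining the learners.** In each round, select the base learner with the largest index $(\Sigma_j+\Gamma_0)/n_j$. Here $n_j$ is its number of rounds, $\Sigma_j$ is its total reward, and the index is infinite when $n_j=0$. The good learner's index is always at least $m^*$. Considering the last round in which learner $j$ was selected gives $\Sigma_j\ge n_jm^*-\Gamma_0-1$ at all times. Summing over $j$ bounds the lower deviation in Proposition 3. Azuma's inequality bounds the upper deviation. ∎

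### A.4 Proof of Theorem 4

**The learner.** Maintain functions $U_h$, initially equal to $H-h+1$, with $U_{H+1}=0$. Spend the first visits to each $(h,z)$ on the grid of (F2). By (F1), there are $O(1)$ such visits. At later visits, run a copy of the algorithm of Proposition 3 with

$$Y=\big(u_h+U_{h+1}(z_{h+1})\big)/H .$$

When a copy's number of rounds $n$ reaches a power of two, set

$$U_h(z)=\min\{H-h+1,\ H(\bar Y_n+\Gamma/n)\},$$

where $\bar Y_n$ is its average reward. Whenever $U_{h+1}$ is updated, restart all copies at step $h$. Updates and restarts occur between episodes, so the whole policy can be announced in advance.

**Each copy faces a local problem.** By Bellman closure, $\mathbb E[Y\mid a]=\langle\phi,w\rangle$ with $\|w\|\le R_U$. If $(\xi_h,\omega_h)$ is known, then so is $w$, and we take $\psi_a=\langle\phi,w\rangle$.

Now let $d_L=2$. The kernel $\langle\phi,\omega_h\rangle$ has total mass one, so the range of $\phi$ lies on an affine line. A unit direction $e$ of such a line can be read from $\phi$. We take $\psi_a=R_U\langle\phi,e\rangle$ and $\lambda_\star=\langle e,w\rangle/R_U$.

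**Regret.** The number $N_h$ of updates to $U_h$ satisfies $N_h\le Sd_L(N_{h+1}+1)(1+\log_2T)$, with $N_{H+1}=0$. There are therefore $O(\log^HT)$ copies. Apply Proposition 3 to each one, conditionally on the history at its start. All copies succeed except with probability $O(T^{-2}\log^HT)$.

On the success event, each update has $\bar Y_n+\Gamma/n\ge m^*$. By induction, $U_h$ always dominates the optimal value function. Telescoping within episodes, $T$ times the optimal value minus the total reward is at most

$$\sum_{\text{episodes}}\ \sum_h\big[U_h(z_h)-u_h-U_{h+1}(z_{h+1})\big].$$

In round $n\ge2$ of a copy, its latest update used at least $n/2$ observations, so $U_h(z)\le H(m^*+4\Gamma/n)$. Each copy thus contributes at most $C\Gamma\log T$, and the grid visits contribute $O(1)$. Taking expectations proves the theorem. ∎

## B One-Sided Incidences

### B.1 A dichotomy for points and lines

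We use two results of Cohen, Pohoata and Zakharov (2025). A *flag* $(x,y,\beta)$ consists of the point $(x,y)$ and the line of slope $\beta$ through it. For $u,w\le1$, a *$(u,w)$-box* is a set

$$\{(x_0+x,\ y_0+\beta_0x+y,\ \beta_0+\beta):\ |x|\le u,\ |y|\le uw,\ |\beta|\le w\}.$$

For multisets $P$ of points and $\mathcal L$ of lines, let

$$\mathcal I(w)=\frac1{w|P||\mathcal L|}\sum_{q\in P,\ \ell\in\mathcal L}\vartheta\big(\operatorname{dist}(q,\ell)/w\big),$$

where $\vartheta:\mathbb R\to[0,1]$ is their fixed smooth bump supported in $[-3/5,3/5]$.

- **Incidence lower bound (their Theorem 1.9).** For $\sigma\in(3/2,2]$ and $\kappa'>0$ there is $\eta'>0$ such that the following holds for small $\tau$. Let $\mathbf X\subset[-1,1]^3$ be a $\tau$-separated set of flags. Suppose each $(u,w)$-box with $uw\ge\tau$ contains at most a fraction $\tau^{-\eta'}(uw)^\sigma$ of $\mathbf X$. Then its points and lines satisfy $\mathcal I(\tau)\ge\tau^{\kappa'}$.
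- **High–low inequality (their Theorem 1.7).** For points in, and lines meeting, a fixed square, $|\mathcal I(w)-\mathcal I(w/2)|\le C(m_Pm_{\mathcal L}w^{-3})^{1/2}$. Here $m_P$ and $m_{\mathcal L}$ are the largest fractions of points and of lines in a $w$-ball. Lines are metrized by angle and distance from the origin.

**Lemma 7 (A cluster or a prescribed side).** *Let $I$ index finitely many pairs $(x_i,\ell_i)$, where $x_i\in[0,1]$ and $\ell_i$ is affine with coefficients bounded by $C$. Put $E_{ij}=\ell_i(x_i)-\ell_j(x_i)$. For $0<\delta\le C$ and $\varsigma\in\{\pm1\}$, there is $J\subset I$ with $|J|\ge c\delta^{3/2+\kappa}|I|$ such that one of the following holds:*

*(a) $|E_{ij}|\le\delta$ for all $i,j\in J$;*

*(b) some $i\in I$ has $\varsigma E_{ij}\in[\delta/2,\delta]$ for all $j\in J$.*

*Proof.* After dividing the $\ell_i$ and $\delta$ by a constant, assume that $\delta\le1$ and that the flags $(x_i,\ell_i(x_i),\ell_i')$ lie in $[-1,1]^3$. Put $\sigma=3/2+\kappa$.

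**Rescaling.** Among boxes with $uw\ge\delta/100$, choose $R$ maximizing $|I\cap R|/(uw)^\sigma$ up to a factor of two. Then $|I\cap R|\ge(uw)^\sigma|I|/2$. Rescale $R$ to $[-1,1]^3$ by the coordinates $(x/u,\,y/(uw),\,\beta/w)$. This divides $E_{ij}$ by $uw$, and it pulls $(u',w')$-boxes back to $(uu',ww')$-boxes.

Put $\tau=\delta/(100uw)$. By the choice of $R$, the uniform measure on the rescaled flags of $I\cap R$ gives mass at most $2(u'w')^\sigma$ to each box with $u'w'\ge\tau$.

Let $\tau_0$ be a small constant. If $\tau\ge\tau_0$, take the most populated cube of side $\tau_0$. In it the rescaled $|E_{ij}|$ are at most $2\tau_0\le100\tau$, which gives (a).

**Many incidences.** Let $\tau<\tau_0$ and $L=\log(1/\tau)$. Partition space into cubes of side $\tau$. Those of mass below $\tau^4$ carry total mass $O(\tau)$. We can therefore select pairwise nonadjacent cubes whose masses agree within a factor of two and sum to at least $c/L$. Choose one flag from each to form a $\tau$-separated set $\mathbf X$.

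The cubes meeting a box with $u'w'\ge\tau$ are covered by $O(1)$ boxes of the same shape. So such a box contains at most a fraction $CL(u'w')^\sigma$ of $\mathbf X$. The incidence lower bound gives $\mathcal I(\tau)\ge\tau^{\kappa/4}$.

**Shifting the lines.** Let $\mathcal I'$ be the count after all lines are translated vertically by $75\varsigma\tau$. A $w'$-ball of points is covered by $O(1)$ boxes of shape $(w',1)$, and a $w'$-ball of lines by $O(1)$ boxes of shape $(1,w')$. So for $\tau\le w'\le1$, the high–low error of both $\mathcal I$ and $\mathcal I'$ is at most $CL\,(w')^{\kappa}$.

Take $w_0\in\tau2^{\mathbb N}$ of order $\tau^{1/3}$. Since $\vartheta$ is smooth, $|\mathcal I(w_0)-\mathcal I'(w_0)|\le C\tau/w_0^2$. Summing over dyadic scales between $\tau$ and $w_0$ gives

$$\mathcal I'(\tau)\ge\tau^{\kappa/4}-CL\tau^{\kappa/3}-C\tau^{1/3}\ge\tfrac12\tau^{\kappa/4}.$$

Thus some flag $i\in\mathbf X$ has rescaled $|E_{ij}-75\varsigma\tau|\le\tau$ for at least a fraction $\tau^{1+\kappa/4}/2$ of the $j\in\mathbf X$. Let $J$ consist of all flags in the cubes of these $j$. Its mass is at least $c\tau^{1+\kappa/4}/L\ge\tau^\sigma$, so $|J|\ge c\delta^\sigma|I|$. Moving $j$ within a cube changes $E_{ij}$ by at most $4\tau$. Hence $\varsigma E_{ij}\in[70\tau,80\tau]$ on $J$, and undoing the rescaling gives (b). ∎

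### B.2 Inside a cluster

The next lemma adapts Dudley's (1974) approximation of convex bodies.

**Lemma 8.** *Let $J$ index finitely many points $p_j$ and affine functions $t_j$ on a plane. Suppose all $D_{ij}=t_i(p_i)-t_j(p_i)$ satisfy $|D_{ij}|\le\rho$. Let $0<\epsilon\le\rho$ and $\varsigma\in\{\pm1\}$. Then there are $i\in J$ and $e\in[\epsilon,2\rho]$ such that $-\epsilon\le\varsigma D_{ij}\le2e$ for at least a fraction $ce/(\rho\log(2\rho/\epsilon))$ of the $j\in J$.*

*Proof.* Negating the $t_j$ if necessary, assume $\varsigma=1$. Subtract one of the $t_j$ from all of them, so that $|t_j(p_i)|\le2\rho$ for all $i,j$. Work in the affine hull of the points, in coordinates where a simplex of largest volume spanned by them is standard. Then $|p_i|\le C$ and $|\nabla t_j|\le C\rho$.

Let $i(j)$ maximize $D_{ij}$ over $i$, and put $e_j=D_{i(j)j}\in[0,\rho]$. Keep a fraction $c/\log(2\rho/\epsilon)$ of the $j$ with $e\le e_j+\epsilon\le2e$ for a common $e\in[\epsilon,2\rho]$. Put $\zeta_j=p_{i(j)}-\nabla t_j/\rho$. For all $j,l$,

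$$(e_j-D_{i(l)j})+(e_l-D_{i(j)l})=\langle\nabla t_l-\nabla t_j,\ p_{i(j)}-p_{i(l)}\rangle\le\tfrac\rho4|\zeta_j-\zeta_l|^2 .$$

Both terms on the left are nonnegative. The $\zeta_j$ lie in a bounded set of dimension at most two, which splits into $O(\rho/e)$ cells of diameter $\sqrt{e/\rho}$. Fix $l$ in the most populated cell and put $i=i(l)$. Every $j$ in that cell satisfies $-\epsilon\le e_j-e/4\le D_{ij}\le e_j\le2e$. ∎

## C Proof of the Lower Bound

### C.1 Separated points and lines

Apart from the final shear, the following construction is that of Pohoata (2026).

**Lemma 9.** *For each $k\ge2$ there is $c_0\in(0,1]$ with the following property. For every $M\ge1$ there are at least $c_0M^{3k-2}$ pairs $(x_i,\ell_i)$, with $x_i\in[1/4,1/2]$, $\ell_i(x)=\alpha_i+\beta_ix$ and $|\alpha_i|,|\beta_i|\le1$, such that for $i\ne j$*

$$|x_i-x_j|\ge c_0M^{-3k},\qquad|\ell_i(x_j)-\ell_j(x_j)|\ge c_0M^{-2k}.$$

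*Proof.* Fix a totally real field of degree $k$ inside $\mathbb R$. Take its algebraic integers $a$ with all conjugates in $[-M,M]$, and its algebraic integers $z$ of trace zero with all conjugates in $[-M^2,M^2]$. Lattice point counting gives at least $cM^{k+2(k-1)}$ pairs $(a,z)$. To each pair assign the point $(a/M,(a^2+z)/M^2)$ and the line of slope $2a/M$ through it.

The vertical distance from the point of $(a',z')$ to the line of $(a,z)$ is $|(a'-a)^2+z'-z|/M^2$. For distinct pairs, the algebraic integer $(a'-a)^2+z'-z$ is nonzero: it has positive trace if $a\ne a'$, and equals $z'-z$ otherwise. Its conjugates are at most $6M^2$ in absolute value, and its norm is a nonzero integer. The distance is therefore at least $6^{1-k}M^{-2k}$. In the same way, distinct abscissas differ by at least $2^{1-k}M^{-k}$.

Apply the shear $(x,y)\mapsto(x+2^{-k-3}M^{-k}y,\ y)$. Since $|y|\le2$, distinct abscissas remain at least $2^{-k}M^{-k}$ apart. Points that shared an abscissa had ordinates at least $6^{1-k}M^{-2k}$ apart, so their abscissas now differ by at least $cM^{-3k}$. Vertical distances to the lines change by a bounded factor. A fixed affine rescaling completes the proof. ∎

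### C.2 Proof of Theorem 5

Fix $k$ with $(7k-2)/(10k-2)\ge7/10-\kappa$. For a small constant $c_1\le c_0/8$, put

$$M=T^{1/(10k-2)},\qquad\delta=c_0M^{-2k},\qquad\epsilon=c_1M^{-3k}.$$

Write $x=p_1$ and $y=p_2$. An alternative is a pair $(i,y_0)$, with $i$ from Lemma 9 and $y_0\in(4\epsilon/\delta)\mathbb Z\cap[0,1/2]$. There are $N\ge c_0^2M^{4k-2}/(8c_1)$ alternatives. The hidden function of $(i,y_0)$ is

$$t(p)=\ell_i(x)+\tfrac\delta2(y-y_0),\qquad |t|\le3 .$$

**The followers.** Use the uniform population and three feature coordinates. Put $e_a=(\tfrac\delta2\mathbf 1_{a=2},\,1,\,\mathbf 1_{a=1})$ and $\varphi_0=(1/2,0,0)$. The second follower action has feature $\varphi_0$ in every state. In the three states, the first action has features

$$\varphi_0+e_a/8,\qquad\varphi_0-e_a/8,\qquad\varphi_0+(\mathbf 1_{a=1},0,0)/8 .$$

With $\tau=\min\{1,B_\Theta\}/3$, set $\theta_1=\tau(1,\ \alpha_i-\delta y_0/2,\ \beta_i)$ and $\theta_h=0$ for $h\ge2$. The features have norm below one, $\|\theta_1\|\le B_\Theta$, and all follower rewards lie in $[0,1]$.

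The first-step logits are $(\eta\tau/8)(t,-t,x)$. The first two states cancel, so all alternatives have the same marginal map.

**The leader.** On $[-3,3]$, the quantities $t$ and $x$ are Lipschitz functions of $\mathcal P(1,1)$ and $\mathcal P(3,1)$ respectively. Extending these functions by constants gives $C$-Lipschitz functions $\hat t,\hat x$ on all joint distributions. Apply (F4) to

$$b(\mathcal P)=\max_j\big[\epsilon-|\hat x-x_j|-|\hat t-\ell_j(x_j)|\big]_+ .$$

This function is $C$-Lipschitz uniformly in $T$. It vanishes at the uniform response, where $\hat x=0$. All alternatives share the same features and the same $(\xi_h,\omega_h)$.

**Disjoint rewarding regions.** Suppose the $j$th term of $b$ is positive at a commitment under $(i,y_0)$. Since $|\beta_i|\le1$,

$$\big|\ell_i(x_j)-\ell_j(x_j)+\tfrac\delta2(y-y_0)\big|<\epsilon .$$

Hence $|\ell_i(x_j)-\ell_j(x_j)|<\delta$, which forces $j=i$. The region where $b>0$ is therefore contained in

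$$\{|x-x_i|<\epsilon,\ \ |y-y_0|<2\epsilon/\delta\}.$$

These regions are disjoint for distinct alternatives. The value $b=\epsilon$ is attained at $(x,y)=(x_i,y_0)$, which is feasible because $x_i+y_0\le1$ and $A\ge3$.

**Testing.** Let $\mathbb Q_0$ be the transcript law with the common marginal map and a fair Bernoulli observation. This reference law need not come from a game in the class. Let $\mathbb Q_m$ be the law under alternative $m$, and let $n_m$ count the episodes whose first commitment lies in its rewarding region. By (F4) and the chain rule,

$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_m)\le C\epsilon^2\,\mathbb E_0n_m .$$

Pinsker's inequality, Cauchy–Schwarz and $\sum_mn_m\le T$ give, for small $c_1$,

$$\frac1N\sum_m\frac{\mathbb E_mn_m}{T}\le\frac1N+C\epsilon\sqrt{T/N}\le Cc_1+Cc_1^{3/2}\le\frac12 .$$

So in some alternative the learner spends at least $T/2$ episodes outside the rewarding region in expectation. Its expected regret there is at least

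$$c\,\epsilon T\ge cT^{(7k-2)/(10k-2)}\ge cT^{7/10-\kappa}.\qquad∎$$
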